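\documentclass{article}
\usepackage[a4paper,margin=2.2cm]{geometry}
\usepackage{amssymb,amsmath,amsthm,indentfirst}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Alt}{\mathfrak{A}}
\newcommand{\Ov}{\mathcal{O}}
\begin{document}
\centerline{\Large LOWER BOUNDS FOR THE EXACT EXPANSION IN EIGENVECTORS}
\smallskip
\centerline{\Large OF THE 1D HIGH ORDER FINITE ELEMENT METHOD}
\medskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\begin{abstract}
We bound from below the cost of the direct and inverse $F_n$-transforms, which expand one vector in the eigenvectors of the $n$th order FEM for the 1D Dirichlet problem on a uniform mesh with $K$ elements.
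The arithmetic is exact, $n$ is sufficiently large and $K\geq2$ is arbitrary.
Let all FFTs, and all other linear operations with coefficients expressible by radicals, be free.
Then any algorithm with arbitrary complex constants still needs $\Omega(nK\log n/\log\log n)$ multiplications, whereas $O(nK\log n)$ suffice.
If the multiplications form $d\leq\frac12\ln(n/5)$ stages, their optimal number is $\Theta(dn^{1+1/d}K)$.
For one stage it is asymptotic to $n^2K$ as $n,K\to\infty$, and the algorithm of A.~Zlotnik and I.~Zlotnik attains this value.
The proofs rest on a theorem that the spectrum has independent large alternating Galois groups, one for each of the $K-1$ wave numbers.
\end{abstract}
\smallskip\textbf{Key words.} Lower bound, high order finite element method, FFT, linear complexity, Galois group, Bessel polynomials.
\medskip\par
\textbf{AMS subject classifications.} 65Y20, 65N30, 65T50, 68Q17, 11R32.

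\section{Introduction}

We study how far one can speed up the $F_n$-transforms of A.~Zlotnik and I.~Zlotnik \cite{ZZ16,ZZ17}, on which their direct solvers for the $n$th order finite element method (FEM) are built.
For $K$ elements and $M=nK-1$ unknowns, their algorithm combines $n$ fast Fourier transforms (FFTs) with one stage of about $nM$ multiplications.
For all large $n$ and all $K\geq2$, we show in exact arithmetic that no use of FFTs brings the number of remaining multiplications below the order $M\log n/\log\log n$, and that the order $M\log n$ is attainable.
We also find the exact order of this number for $d\leq\frac12\ln(n/5)$ stages. For one stage, the count of \cite{ZZ16} turns out to be asymptotically optimal as $n,K\to\infty$, including the constant; see Theorem \ref{th:main} and Corollary \ref{cor} below.
The bounds concern the 1D transform of one vector. They do not concern approximate algorithms or the solution of the FEM system by other means, such as \cite{KOP}.

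The classical lower bounds for the Fourier transform restrict the constants or the gates \cite{M73,A13}.
Without such restrictions, the Fourier transform of length $M$ is now known to cost $O(M(\log M)^{1-\delta})$ operations with some $\delta>0$ \cite{O26}. A lower bound of order $M\sqrt{\log M}$ for it, due to OpenAI, is reported in \cite{A26}.
When $K$ is at most a fixed power of $n$, our bound has the larger order $M\log M/\log\log M$. Thus the $F_n$-transforms are then strictly harder than the Fourier transform of the same length.
We know of no earlier lower bound for them whose ratio to $M$ grows with $n$.

The closest work is by Shoup and Smolensky \cite{SS97}, see also \cite{KV19}. They treat polynomial evaluation at $n$ specially chosen points and obtain the bounds $\Omega(dn^{1+1/d})$ for small depth $d$ and $\Omega(n\log n/\log\log n)$ for polylogarithmic depth.
We use their dimension count. To allow any depth, we apply it to minors, whose multilinearity is classical \cite{L73}.
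In our case the points are the FEM eigenvalues and cannot be chosen, so the main task is to show that they generate a field of nearly maximal degree (Theorem \ref{th:gal}).
For one wave number we combine Newton polygons with Jordan's theorem, as in \cite{G78,C87}. To separate different wave numbers we use a ramification invariant of the kind that classifies $p$-adic fields of degree $p$ \cite{Am71}.
Galois groups were used in \cite{BDEG} to exclude formulas in radicals for eigenvectors of graphs; here all constants are supplied free of charge.

\section{Lower bounds}

\par 1. We begin with the spectrum. Let $n\geq2$, $K\geq2$ and $M=nK-1$.
Consider the FEM for $-u''=\lambda u$ with zero Dirichlet data, using continuous piecewise polynomials of degree $n$ on a uniform mesh $x_j$, $j=\overline{0,K}$.
In the Lagrange basis with equispaced nodes, and with the elements scaled to $[-1,1]$, it reads
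\begin{equation}
 \mathcal{A}w=\lambda\mathcal{C}w,
\label{eq:eig}
\end{equation}
where $\mathcal A$ and $\mathcal C$ are positive definite matrices of order $M$ with rational entries.

Let $\mathcal P_n$ be the space of polynomials of degree at most $n$.
Let $S_n$ and $\tilde S_n$ be the spectra of the pencil $\int_{-1}^1(u'\psi'-\lambda u\psi)\,dx$ on $\mathcal P_n$ and on its subspace $u(\pm1)=0$.
For $\lambda\notin\tilde S_n$, elimination of the interior unknowns turns the pencil into a $2\times2$ matrix with diagonal entries $\hat g_0(\lambda)$ and off-diagonal entries $\hat g_n(\lambda)$.
The following condition was checked in \cite{ZZ17} for $n\leq21$:

\smallskip
(A) the eigenvalues in $S_n$ and in $\tilde S_n$ are simple, and the two sets are disjoint.
\smallskip

By \cite[Theorem 3.1]{ZZ17}, under (A) problem \eqref{eq:eig} has a basis of eigenvectors of two kinds.
The vectors $s_0^{(l)}$, $l=\overline{1,n-1}$, vanish at all $x_j$, and their eigenvalues $\lambda_0^{(l)}$ form $\tilde S_n$.
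For $k=\overline{1,K-1}$, the vectors $s_k^{(l)}$, $l=\overline{1,n}$, equal $\sin(\pi kj/K)$ at $x_j$, and their eigenvalues $\lambda_k^{(l)}\notin\tilde S_n$ are $n$ distinct solutions of
\begin{equation}
 -\hat g_0(\lambda)/\hat g_n(\lambda)=\cos(\pi k/K).
\label{eq:disp}
\end{equation}
In particular, all $M$ eigenvalues are distinct.
Let $\Phi$ be the matrix with the columns $s_k^{(l)}$. The \textit{inverse} and \textit{direct $F_n$-transforms} are the multiplications by $\Phi$ and $\Phi^{-1}$.

Let $L_m$ be the Legendre polynomials. We need the reverse Bessel polynomials \cite{G78}
\begin{equation}
 \beta_m(z)=\sum_{j=0}^m\frac{(2m-j)!}{2^{m-j}j!\,(m-j)!}\,z^j=\sum_{j=0}^mL_m^{(j)}(1)z^{m-j}\in\mathbb Z[z],
\label{eq:bes}
\end{equation}
which satisfy
\begin{equation}
 \beta_{m+1}=(2m+1)\beta_m+z^2\beta_{m-1},\qquad \beta_m'=\beta_m-z\beta_{m-1}.
\label{eq:rec}
\end{equation}
Let $E_m$ and $O_m$ be the even and odd parts of $\beta_m$. We put $\zeta_k=\exp(i\pi k/K)$ and define
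\[
 \omega(\zeta)=\frac{\zeta-1}{\zeta+1},\qquad
 H_\zeta(z)=D_\zeta(-z^2)=O_n(z)O_{n+1}(z)-\omega(\zeta)^2E_n(z)E_{n+1}(z).
\]
The second part of the next lemma is a form of Ainsworth's dispersion relation \cite{Ai04}.

\begin{lemma}\label{lem:disp}
Condition {\rm(A)} holds for all $n\geq2$. For $k=\overline{1,K-1}$, the polynomial $D_{\zeta_k}$ has degree $n$ and the roots $\lambda_k^{(l)}$, $l=\overline{1,n}$.
\end{lemma}
\begin{proof}
Let $\lambda=-z^2\neq0$ and $m\in\{n,n+1\}$. The nonzero polynomial $U_m=\sum_{j\geq0}z^{m-2j-1}L_m^{(2j+1)}\in\mathcal P_n$ satisfies $U_m''-z^2U_m=-z^{m+1}L_m'$.
Since $L_m$ is orthogonal to $\mathcal P_{n-1}$, integration by parts gives
\begin{equation}
 \int_{-1}^1(U_m'\psi'-\lambda U_m\psi)\,dx=Y_m\psi\Big|_{-1}^1\ \ \text{for}\ \ \psi\in\mathcal P_n,\qquad Y_m:=U_m'+z^{m+1}L_m.
\label{eq:flux}
\end{equation}
The polynomials $U_m$ and $Y_m$ have the parities of $m-1$ and $m$. By \eqref{eq:bes}, the pair $(U_m(1),Y_m(1))$ equals $(E_m,zO_m)$ for odd $m$ and $(O_m,zE_m)$ for even $m$.

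For $\kappa>0$ and any $m\geq 0$, put $W_m=\beta_{m+1}(i\kappa)\overline{\beta_m(i\kappa)}$.
From \eqref{eq:rec} and its consequence $\beta_{m+1}=(2m+1+z)\beta_m-z\beta_m'$ we get
\[
 \operatorname{Im}W_m=\kappa^{2m+1},\qquad
 \operatorname{Re}W_m=\Big(2m+1-\frac\kappa2\frac{d}{d\kappa}\Big)|\beta_m(i\kappa)|^2.
\]
Here $|\beta_m(i\kappa)|^2$ is a polynomial of degree $m$ in $\kappa^2$ with positive coefficients \cite[10.1.27]{AS}.
So $\arg W_m$ lies in $(0,\pi/2)$, tends to $0$ as $\kappa\to0$ and to $\pi/2$ as $\kappa\to\infty$.
Hence the argument $\vartheta_m=\sum_{j<m}\arg W_j$ of $\beta_m(i\kappa)$ takes each value $j\pi/2$, $j=\overline{1,m-1}$.
For $m=n,n+1$ this yields $2n-1$ values of $\kappa$, which are distinct because $0<\vartheta_{n+1}-\vartheta_n<\pi/2$.

For $n-1$ of them $j\equiv m\pmod 2$; then $U_m(\pm1)=0$ and $\kappa^2\in\tilde S_n$ by \eqref{eq:flux}.
For the other $n$ we have $Y_m(\pm1)=0$ and $\kappa^2\in S_n$.
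Since also $0\in S_n$, and the two pencils have orders $n-1$ and $n+1$, (A) follows.

Let $m'$ be the odd and $m''$ the even number among $n,n+1$. For $\lambda\notin\tilde S_n$, identity \eqref{eq:flux} means that
$\hat g_0+\hat g_n=zO_{m'}/E_{m'}$ and $\hat g_0-\hat g_n=zE_{m''}/O_{m''}$.
As $\omega(\zeta_k)^2=-\tan^2\frac{\pi k}{2K}$, equation \eqref{eq:disp} gives $\hat g_0+\hat g_n=\omega(\zeta_k)^2(\hat g_0-\hat g_n)$, that is, $H_{\zeta_k}(z)=0$.
It remains to note that $\deg D_{\zeta_k}\leq n$ and $D_{\zeta_k}(0)\neq0$.
\end{proof}

\smallskip\par 2. Next we study the eigenvalues $p$-adically; for the standard facts on Newton polygons and local fields, see \cite[Ch.~II]{N99}.
Let $p$ be a prime such that
\begin{equation}
 (2n+1)/3<p<n,\qquad p>16.
\label{eq:p}
\end{equation}
We fix an embedding $\overline\Q\subset\overline\Q_p$ and the valuation $v$ with $v(p)=1$.
We write $x\sim y$ if $v(x/y-1)>0$, and $\Ov(y)$ for any element of valuation at least $v(y)$.
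Note that $x^p\sim y^p$ implies $x\sim y$.

Any root of unity $\zeta$ is uniquely the product of a root $\zeta_*$ of order prime to $p$ and a root of $p$-power order. We have $\zeta\sim\zeta_*$, and $\zeta_*\sim\eta_*$ holds only for $\zeta_*=\eta_*$.
We call $\zeta\in\{\zeta_1,\ldots,\zeta_{K-1}\}$ \textit{regular at $p$} if $\zeta_*\neq\pm1$, i.e. if the order of $\zeta^2$ is not a power of $p$.
Then $\omega=\omega(\zeta)$ and $1-\omega^2=4\zeta/(\zeta+1)^2$ are units.

\begin{lemma}\label{lem:roots}
There is $\rho\in\Q$ with $v(\rho)=1$, depending only on $n$ and $p$, with the following property. For regular $\zeta$, the roots of $H_\zeta$ with positive valuation can be listed as $\pm z_1,\ldots,\pm z_p$ so that
\begin{equation}
 v(z_j)=\frac1p,\qquad \frac{z_j^p}{\rho}=\omega+\Ov(z_j),\qquad \prod_{l\neq j}(z_j-z_l)\sim\rho(1-\omega^2),\qquad j=\overline{1,p}.
\label{eq:roots}
\end{equation}
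\end{lemma}
\begin{proof}
Let $J$ be the ideal $(p,z^p)$ in the ring of polynomials with $v$-integral coefficients.
For $j<p\leq m$, the $j$th coefficient in \eqref{eq:bes} is divisible by $p$, since $(2m-j)!/(m-j)!$ is a product of $m$ consecutive integers.
Thus $E_m,O_m\in J$ for $m\geq n-1$.
Let $a=(2n-1)!!$ and $b$ be the coefficients of $1$ and $z^p$ in $\beta_n$.
By \eqref{eq:p}, $v(a)=1$ and $v(b)=v(2n+1)=0$.
Modulo $zJ$, formulas \eqref{eq:rec} give
\[
 E_n\equiv a,\quad O_n\equiv bz^p,\quad E_{n+1}\equiv(2n+1)a,\quad O_{n+1}\equiv(2n+1)bz^p,
\]
as well as $E_m'\equiv O_m$ and $O_m'\equiv E_m$ for $m=n,n+1$. With $\rho=a/b$ and the unit $B=(2n+1)b^2$, we obtain
\begin{equation}
 H_\zeta\equiv B(z^{2p}-\rho^2\omega^2),\qquad H_\zeta'\equiv2B\rho(1-\omega^2)z^p\pmod{zJ^2}.
\label{eq:cong}
\end{equation}

The coefficient of $z^j$ in any element of $zJ^2$ has valuation at least $2+(1-j)/p$.
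So the descending part of the Newton polygon of $H_\zeta$ is the segment from $(0,2)$ to $(2p,0)$. Exactly $2p$ roots have positive valuation, and it equals $1/p$.
At such a root $z$, elements of $zJ^2$ are $\Ov(p^2z)$, whence $(z^p/\rho-\omega)(z^p/\rho+\omega)=\Ov(z)$.
The two factors differ by a unit, so the second relation \eqref{eq:roots} holds for exactly one of $\pm z$.

That relation gives $z_l\sim z_j$ for all $l,j$, and $H_\zeta(0)\sim-Bz_j^{2p}$.
The remaining roots $z$ have $v(z)\leq0$, so $1-z_j/z\sim1$. Factoring $H_\zeta$, we find
\[
 H_\zeta'(z_j)\sim-\frac{2H_\zeta(0)}{z_j}\prod_{l\neq j}\frac{(z_l-z_j)(z_l+z_j)}{z_l^2}\sim2^pBz_j^p\prod_{l\neq j}(z_j-z_l).
\]
Since $2^p\sim2$, comparison with \eqref{eq:cong} proves the third relation.
\end{proof}

Every automorphism of $\overline\Q_p$ over $\Q_p(\zeta)$ preserves $v$ and hence permutes $z_1,\ldots,z_p$.
So, over any finite extension of $\Q_p(\zeta)$, the root $z_j$ has degree at most $p$ and generates the same field as the eigenvalue $-z_j^2$.
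We show that this field carries information on $\zeta$ through the function
\[
 \gamma(\zeta)=(\zeta^p-\zeta^{-p})\frac{\zeta+1}{\zeta-1}=\gamma(\zeta^{-1}).
\]

\begin{lemma}\label{lem:local}
Let $\zeta$ and $\eta$ be regular, and let the order of $\eta/\eta_*$ not exceed that of $\zeta/\zeta_*$.
Let $\E=\Q_p(\zeta,\eta)$, and let $z$ and $z'$ be any of the roots $z_j$ for $\zeta$ and $\eta$ respectively.
\par 1. The extension $\E(z)/\E$ is totally ramified of degree $p$.
\par 2. If $\E(z')=\E(z)$, then $\gamma(\zeta_*)\sim\gamma(\eta_*)$.
\end{lemma}
\begin{proof}
1. Let $p^\alpha$ be the order of $\zeta/\zeta_*$. The value group of $\E$ is $\frac1m\mathbb Z$ with $m=\varphi(p^\alpha)$, where $\varphi$ is Euler's function.
Put $\omega=\omega(\zeta)$ and $\omega'=\omega(\eta)$. We choose $x\in z+\E$ and $x'\in z'+\E$ as follows.

For $\alpha\leq1$, we take $x=z$ and $x'=z'$. Then $x^p\sim\rho\omega$, $x'^p\sim\rho\omega'$ and $mv(x)=m/p\notin\mathbb Z$.

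For $\alpha\geq2$, let $\xi=\zeta/\zeta_*-1$. Then $v(\xi)=1/m$, and $\eta/\eta_*=(1+\xi)^j$ for an integer $j$.
The number $\xi$ is a root of the Eisenstein polynomial $\sum_{l=0}^{p-1}(1+X)^{lp^{\alpha-1}}$, whose constant term is $p$ and whose linear coefficient is divisible by $p^2$.
Hence $\xi^m=-p(1+\Ov(\xi^2))$.
The unit $-\rho\,\omega(\zeta_*)/p$ of the unramified field $\Q_p(\zeta_*)$ is congruent modulo $p$ to $c^p$ for some $c$ in this field.
Thus $z_0=c\,\xi^{m/p}\in\E$ satisfies $z_0^p/\rho=\omega(\zeta_*)+\Ov(\xi^2)$.

We take $x=z-z_0$, and define $x'$ in the same way from $z'$, $\eta_*$ and the same $\xi$.
We have $x^p=z^p-z_0^p+\Ov(p^2)$ and $z=\Ov(\xi^2)$. Also
$\omega(\zeta)-\omega(\zeta_*)=2(\zeta-\zeta_*)/\big((\zeta+1)(\zeta_*+1)\big)$.
So \eqref{eq:roots} implies
\begin{equation}
 x^p/\rho=\tfrac12(1-\omega^2)\xi+\Ov(\xi^2),\qquad x'^p/\rho=\tfrac j2(1-\omega'^2)\xi+\Ov(\xi^2).
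\label{eq:shift}
\end{equation}
Now $mv(x)=(m+1)/p\notin\mathbb Z$, since $p\mid m$.

In both cases $p$ divides the ramification index of $\E(z)/\E$, which proves Item 1. In both cases also $v(x')\geq v(x)$.

2. Let $\varpi$ be a uniformizer of $\E(z)$. Let $\sigma$ run over the $p-1$ nonidentical embeddings of $\E(z)$ over $\E$, and write $\sigma\varpi=\varpi(1+\varepsilon_\sigma)$.
Any unit $u$ of $\E(z)$ is a polynomial in $\varpi$ over the integers of $\E$, so $\sigma u/u=1+\Ov(\varpi\varepsilon_\sigma)$.
Taking for $u$ the ratio of $\varpi^p$ to a uniformizer of $\E$, we see that $v(\varepsilon_\sigma)>0$.
Therefore, for $y=\varpi^hu$, the number $\sigma y/y-1$ equals $h\varepsilon_\sigma$ up to a term of valuation greater than $v(\varepsilon_\sigma)$. Put
\[
 I(y)=y^{1-p}\prod\nolimits_\sigma(y-\sigma y),\qquad \Pi=\prod\nolimits_\sigma\varepsilon_\sigma.
\]
It follows that $v(I(y))\geq v(\Pi)$ for all $y\neq0$, and that $I(y)\sim\Pi$ whenever $p\nmid h$, i.e. $mv(y)\notin\mathbb Z$.

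Both $x$ and $x'$ generate $\E(z)$, so \eqref{eq:roots} gives
\[
 I(x)\sim\rho(1-\omega^2)x^{1-p},\qquad I(x')\sim\rho(1-\omega'^2)x'^{1-p}.
\]
Since $I(x)\sim\Pi$, we have $v(I(x'))\geq v(I(x))$, i.e. $v(x')\leq v(x)$.
Hence $v(x')=v(x)$ and $I(x')\sim\Pi\sim I(x)$. Raising to the power $p$, we get
\begin{equation}
 (1-\omega^2)^p(x^p)^{1-p}\sim(1-\omega'^2)^p(x'^p)^{1-p}.
\label{eq:inv}
\end{equation}
For $\alpha\leq1$ this is the claim, because
\[
 (1-\omega^2)^p\omega^{1-p}=4^p\omega\,(\zeta-\zeta^{-1})^{-p}\sim4^p/\gamma(\zeta_*).
\]
For $\alpha\geq2$, the equality $v(x')=v(x)$ forces $p\nmid j$ in \eqref{eq:shift}, so $j^{p-1}\sim1$ and \eqref{eq:inv} becomes $1-\omega^2\sim1-\omega'^2$.
Then $\omega'\sim\pm\omega$, whence $\eta_*=\zeta_*^{\pm1}$ and $\gamma(\eta_*)=\gamma(\zeta_*)$.
\end{proof}

\begin{lemma}\label{lem:gamma}
Let $\zeta,\eta\neq\pm1$ be roots of unity of orders prime to $p$.
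If $\gamma(\zeta)\sim\gamma(\eta)$ for every embedding $\overline\Q\subset\overline\Q_p$, then $\eta=\zeta^{\pm1}$.
\end{lemma}
\begin{proof}
The algebraic integer $(\zeta-1)(\eta-1)(\gamma(\zeta)-\gamma(\eta))$ is divisible by $p$, since $p$ is unramified in $\Q(\zeta,\eta)$.
All its conjugates have modulus at most $16<p$. So it is zero, and $\gamma(\zeta)=\gamma(\eta)$.

Let $f$ and $f'$ be the orders of $\zeta$ and $\eta$, and suppose first that $f'\mid f$.
After a Galois conjugation, $\zeta=\exp(i\phi)$ and $\eta=\exp(\pm ij\phi)$ with $\phi=2\pi/f$ and $1\leq j<f/2$. Our equality becomes
\[
 \sin(p\phi)\cot(\phi/2)=\sin(jp\phi)\cot(j\phi/2),
\]
where $\sin(p\phi)\neq0$.
For $j\geq2$ this contradicts the inequalities $|\sin(jp\phi)|\leq j|\sin(p\phi)|$ and $\tan(j\phi/2)>j\tan(\phi/2)$. Thus $\eta=\zeta^{\pm1}$.

Applying this case to the conjugates of $\zeta$, we see that $\Q(\gamma(\zeta))=\Q(\zeta+\zeta^{-1})$, and likewise for $\eta$.
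In general these two real fields therefore coincide, and they lie in the cyclotomic field of order $f_0=\gcd(f,f')$.
If they differ from $\Q$, comparison of degrees gives $\varphi(f)=\varphi(f')=\varphi(f_0)$, so $f,f'\in\{f_0,2f_0\}$.
Otherwise $f,f'\in\{3,4,6\}$. For these orders $|\gamma|=1,2,3$ respectively, so $f=f'$.
Thus one order always divides the other, and the first case applies.
\end{proof}

\smallskip\par 3. From now on we assume that

\smallskip
(B) at least five primes satisfy \eqref{eq:p},
\smallskip

\noindent and denote the second largest of them by $n_*$; thus $n_*>2n/3$.
By the prime number theorem, (B) holds for all large $n$, and $n_*/n\to1$. No condition is imposed on $K$.

Let $\F$ be the field of all complex numbers expressible by radicals; it contains all roots of unity.
Extending the base field from a number field in $\F$ to $\F$ replaces the Galois group of a polynomial by its least normal subgroup with solvable quotient.

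Let $\Alt_m$ be the alternating group of degree $m$. We use two classical facts \cite{DM96}.
A primitive group of degree $m$ containing a cycle of prime length $q\leq m-3$ contains $\Alt_m$ (Jordan's theorem).
For $m>6$, every subgroup of index $m$ in the alternating or symmetric group of degree $m$ is a point stabilizer.

\begin{theorem}\label{th:gal}
Let {\rm(B)} hold and $K\geq2$. For $k=\overline{1,K-1}$, the polynomial $D_{\zeta_k}$ has a factor $P_k$ over $\Q(\zeta_k)$ of degree $n_k\geq n_*$ such that the Galois group of $P_1\cdots P_{K-1}$ over $\F$ is
\[
 \Alt_{n_1}\times\ldots\times\Alt_{n_{K-1}}.
\]
\end{theorem}
\begin{proof}
1. Let $\zeta=\zeta_k$. Since $\zeta^2\neq1$, it is regular at all primes \eqref{eq:p} with at most one exception.
By (B), it is regular at two such primes $p\geq n_*$ and $q\leq p-3$.
By Lemma \ref{lem:local} with $\eta=\zeta$, the polynomial $D_\zeta$ has irreducible factors of degree $p$ over $\Q_p(\zeta)$ and of degree $q$ over $\Q_q(\zeta)$.
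As $p,q>n/2$, both divide the same irreducible factor $P_k$ over $\Q(\zeta)$, and $n_k\geq p$.

The Galois group of $P_k$ is transitive and has order divisible by $q>n_k/2$, so it contains a $q$-cycle.
It is primitive. Indeed, a nontrivial block system has fewer than $q$ blocks, so the cycle would fix each block and lie within one of them, whereas a block has fewer than $q$ points.
By Jordan's theorem the group contains $\Alt_{n_k}$. This remains so over any larger cyclotomic field, and over $\F$ the group equals $\Alt_{n_k}$.

2. Let $\eta=\zeta_{k'}$ with $k'\neq k$. We claim that $P_k$ and $P_{k'}$ have different splitting fields over $\Q(\zeta,\eta)$.
None of the four numbers $\zeta^2,\eta^2,\zeta\eta,\zeta/\eta$ equals $1$. By (B), there is a prime $p$ in \eqref{eq:p} such that none of them has $p$-power order.
Then $\zeta$ and $\eta$ are regular at $p$, and $\eta_*\neq\zeta_*^{\pm1}$.
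Interchanging them if necessary, we meet the hypothesis of Lemma \ref{lem:local}.

Suppose that the splitting fields coincide. Then $n_k=n_{k'}$, and the stabilizer of any root of $P_k$ is the stabilizer of a root of $P_{k'}$.
Take any embedding $\overline\Q\subset\overline\Q_p$, and $\E$, $z$ as in Lemma \ref{lem:local}.
The eigenvalue $-z^2$ has degree $p>n-n_k$ over $\E$, so it is a root of $P_k$.
Hence $\E(z)=\E(\lambda')$ for a root $\lambda'$ of $P_{k'}$.
The $p$ conjugates of $\lambda'$ over $\E$ have equal valuations, and only $n-p<p$ roots of $D_\eta$ have nonpositive valuation.
So $\lambda'=-z'^2$ with $z'$ as in Lemma \ref{lem:local}, and $\E(z')=\E(z)$.
That lemma gives $\gamma(\zeta_*)\sim\gamma(\eta_*)$. The embedding was arbitrary, so Lemma \ref{lem:gamma} gives $\eta_*=\zeta_*^{\pm1}$, a contradiction.

3. Proper quotients of the two Galois groups have order at most $2$, so neither splitting field contains the other.
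The automorphisms fixing all roots of $P_{k'}$ therefore act on the roots of $P_k$ as a nontrivial normal subgroup, which contains $\Alt_{n_k}$, and vice versa.
Thus the group of $P_kP_{k'}$ over $\F$ is $\Alt_{n_k}\times\Alt_{n_{k'}}$.

We finish by the usual Goursat--Ribet argument.
Let $\Gamma$ be the group of $P_1\cdots P_{K-1}$ over $\F$, and let $N_{k'}$ be the kernel of its action on the roots of $P_{k'}$.
For fixed $k$, each $N_{k'}$ with $k'\neq k$ maps onto the perfect group $\Alt_{n_k}$.
So does the iterated commutator of these subgroups, which lies in their intersection.
Hence $\Gamma$ contains each factor $\Alt_{n_k}$.
\end{proof}

\smallskip\par 4. We now specify the algorithms. As in Winograd's theory \cite{W80}, linear operations over a base field are not charged; our base field is $\F$.
An algorithm with input vector $x$ computes
\begin{equation}
 y_j=c_j\,\ell_j(x,y_1,\ldots,y_{j-1}),\qquad j=\overline{1,s},
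\label{eq:alg}
\end{equation}
and outputs linear forms in $x$ and $y$. These forms and the linear forms $\ell_j$ have coefficients in $\F$, while the constants $c_j\in\mathbb C$ are arbitrary.
We call \eqref{eq:alg} the \textit{essential multiplications}. All additions and all Fourier, sine and cosine transforms, of any lengths, are thus free.

The algorithm has \textit{$d$ stages} if the $y_j$ split into $d$ consecutive groups such that each $\ell_j$ involves only $x$ and earlier groups.
Let $\mu_d(Z)$ be the least $s$ for a $d$-stage algorithm computing $Zx$, and let $\mu(Z)=\min_d\mu_d(Z)$.

Multiplying $Z$ by matrices over $\F$, in particular passing to a submatrix, does not increase $\mu_d$.
Also $\mu_d(Z^T)=\mu_d(Z)$. Indeed, an algorithm is a representation $Z=Z_0+Z_1(I-\Lambda T)^{-1}\Lambda Z_2$ with $\Lambda=\operatorname{diag}(c_j)$ and the other matrices over $\F$, where $T$ is strictly block triangular with $d$ block rows. Transposition preserves this form and reverses the order of the stages.

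For $k=\overline{0,K-1}$, let $V_k$ be the square Vandermonde matrix with the entry $(\lambda_k^{(l)})^j$ in row $j\geq0$ and column $l$.

\begin{lemma}\label{lem:red}
Each of the matrices $\Phi$ and $(\Phi^{-1})^T$ has the form $G\operatorname{diag}(V_0\Delta,V_1,\ldots,V_{K-1})$, where $G$ is an invertible matrix over $\F$ and $\Delta$ is an invertible diagonal matrix.
\end{lemma}
\begin{proof}
Let $\mathcal T=\mathcal C^{-1}\mathcal A$, and let $w_j$ denote the value of $w$ at $x_j$.
For $k\geq1$, the functional $f_k(w)=\frac2K\sum_{j}w_j\sin\frac{\pi kj}K$ satisfies $f_k(s_{k'}^{(l)})=\delta_{kk'}$.
Choose a rational functional $f$ vanishing on none of the $s_0^{(l)}$, and put $f_0=f\circ\prod_{k\geq1}D_{\zeta_k}(\mathcal T)$.
By Lemma \ref{lem:disp}, $f_0(s_k^{(l)})\neq0$ exactly for $k=0$.

Let $W$ have the rows $f_k\mathcal T^j$, where $k=\overline{0,K-1}$ and $0\leq j<n-\delta_{k0}$.
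Its entries lie in $\F$, and $W\Phi=\operatorname{diag}(V_0\Delta,V_1,\ldots,V_{K-1})$ is invertible. This proves the claim for $\Phi$.
For $(\Phi^{-1})^T$, we use $(V_k^{-1})^T=(V_kV_k^T)^{-1}V_k$. The entries of $V_kV_k^T$ are power sums of all roots of a polynomial over $\F$, so they lie in $\F$.
\end{proof}

Let $V$ be the block diagonal matrix whose $k$th block, $k=\overline{1,K-1}$, is the Vandermonde matrix of the roots of $P_k$. It is a submatrix of $\operatorname{diag}(V_1,\ldots,V_{K-1})$.
Let $\mathbb S$ be the splitting field of $P_1\cdots P_{K-1}$ over $\F$. Using Theorem \ref{th:gal}, we put
\[
 \nu=\sum\nolimits_kn_k,\qquad g=[\mathbb S:\F]=\prod\nolimits_k\frac{n_k!}2,\qquad r=\lceil\log_2n\rceil.
\]

\begin{lemma}\label{lem:dim}
Let a $d$-stage algorithm compute $Vx$ with $s$ essential multiplications. Then
\[
 (r+1)^s\geq g,\qquad \binom{s+d\nu}{d\nu}\geq g,\qquad\text{and}\quad s\geq\sum\nolimits_k(n_k-1)^2\ \ \text{if}\ \ d=1.
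\]
\end{lemma}
\begin{proof}
All spans are taken over $\F$. Regard the $c_j$ as variables. The entries of the computed matrix are then polynomials over $\F$ of total degree at most $d$.

1. The dependence on one $c_j$ has the form $Z'+c_jZ''$, where $Z''$ has rank at most one. Indeed, $Z''$ is the product of the column giving the response of the outputs to $y_j$ and the row expressing $\ell_j$ through $x$, and neither involves $c_j$.
So every minor has degree at most one in each $c_j$. The products of $r$ minors of $V$ therefore span a space of dimension at most $(r+1)^s$.
We show that this space contains a nonzero multiple of $\mathbb S$.

Number the roots of each $P_k$ from $0$ to $n_k-1$. For $\tau=\overline{1,r}$, let $X_{k\tau}$ be the set of the roots whose number has the $\tau$th binary digit $1$.
Let $\Delta_{k\tau}\neq0$ be its Vandermonde determinant (empty determinants equal $1$).
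A symmetric polynomial in $X_{k\tau}$ times $\Delta_{k\tau}$ is alternating, so it is a linear combination of determinants $\det(\lambda^{e_j})_{j,\,\lambda\in X_{k\tau}}$ with integers $e_j\geq0$.
Reducing the powers modulo $P_k$, we express these determinants through minors of the $k$th block.
A product of minors, one from each block, is a minor of $V$.

Hence the span of the minors of $V$ contains $\mathbb S_\tau\prod_k\Delta_{k\tau}$, where $\mathbb S_\tau$ is the $\F$-algebra generated by the symmetric polynomials in each of the sets $X_{k\tau}$, $k=\overline{1,K-1}$.
So the span of the products of $r$ minors contains a nonzero multiple of the algebra $\mathbb S_1\cdots\mathbb S_r$, which is a subfield of $\mathbb S$.
An automorphism fixing this subfield preserves every $X_{k\tau}$ and thus fixes every root. The subfield is therefore $\mathbb S$.

2. The field $\mathbb S$ is spanned by products of $\nu$ entries of $V$, one from each column. These are polynomials of degree at most $d\nu$ in $c_1,\ldots,c_s$, which gives the second inequality.

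3. For $d=1$, the entries of $V$ lie in the span of $1,c_1,\ldots,c_s$.
Let $\lambda_{k1},\ldots,\lambda_{kn_k}$ be the roots of $P_k$. It suffices to show that $1$ and all $\lambda_{kl}^j$ with $1\leq j,l<n_k$ are linearly independent.
Suppose that $\sum_{k,l}f_{kl}(\lambda_{kl})\in\F$, where the $f_{kl}$ are polynomials over $\F$ with $\deg f_{kl}<n_k$, $f_{kl}(0)=0$ and $f_{kn_k}=0$.
Fix $k$ and put $a_{ll'}=f_{kl}(\lambda_{kl'})$. By Theorem \ref{th:gal}, the sum $\sum_la_{l,\sigma(l)}$ is the same for all $\sigma\in\Alt_{n_k}$.
We average it over the $\sigma$ with $\sigma(l)=l'$. By double transitivity,
\[
 a_{ll'}+\frac1{n_k-1}\sum_{j\neq l,\ j'\neq l'}a_{jj'}
\]
does not depend on $l,l'$. Hence $a_{ll'}$ is a function of $l$ plus a function of $l'$.
The last row of $(a_{ll'})$ vanishes, so all rows are constant.
Thus $f_{kl}$ takes one value at $n_k$ points, and $f_{kl}=0$.
\end{proof}

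\smallskip\par 5. We come to the main result.

\begin{theorem}\label{th:main}
Let $n$ satisfy {\rm(B)}, as all sufficiently large $n$ do. Let $K\geq2$, $M=nK-1$, $r=\lceil\log_2n\rceil$, and let $Z$ be the matrix of the direct or inverse $F_n$-transform.
\par 1. With no restriction on the number of stages,
\[
 (K-1)\frac{\ln(n_*!/2)}{\ln(r+1)}\leq\mu(Z)\leq2rM.
\]
\par 2. For $1\leq d\leq\frac12\ln(n/5)$,
\[
 \tfrac1{70}\,dn^{1/d}M\leq\mu_d(Z)\leq2dn^{1/d}M.
\]
\par 3. For one stage, $(n_*-1)^2(K-1)\leq\mu_1(Z)\leq nM$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:red}, $\mu_d(Z)\geq\mu_d(V)$ for all $d$. Since $n_k\geq n_*$, Lemma \ref{lem:dim} gives the lower bounds in Items 1 and 3.

For Item 2, we have $n_k!/2\geq(n_k/e)^{n_k}\geq(n/5)^{n_k}$, so $g\geq(n/5)^\nu$.
As $\binom{s+d\nu}{d\nu}\leq\big(e(1+s/(d\nu))\big)^{d\nu}$ and $(n/5)^{1/d}\geq e^2$, Lemma \ref{lem:dim} gives
\[
 s\geq d\nu\big(e^{-1}(n/5)^{1/d}-1\big)\geq\frac{e^{-1}-e^{-2}}5\,d\nu n^{1/d}.
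\]
It remains to use $\nu\geq\frac23n(K-1)\geq M/3$.

All three upper bounds follow from the inequality $\mu_d(Z)\leq dRM$ with $R=\lceil n^{1/d}\rceil$, valid for every $d$; in Item 1 we take $d=r$ and $R=2$.
We prove it by the product tree of \cite{BM74}.
By Lemma \ref{lem:red}, it suffices to treat one Vandermonde block of order $m\leq n$. Its nodes $\lambda_l$ are all the roots of a monic polynomial $P$ over $\F$.
The outputs $\sum_lx_l\lambda_l^j$ are coefficients of the expansion at $t=\infty$ of
\[
 \sum\nolimits_l\frac{x_l}{t-\lambda_l}=\frac{N(t)}{P(t)},
\]
so they are obtained from the coefficients of $N$ for free.

Place the indices $l$ at the leaves of a tree of depth $d$ with at most $R$ children per vertex, and identify a vertex with its set $X$ of leaves. Starting from $N_{\{l\}}=x_l$, we compute
\[
 N_X(t)=\sum_{X'\ \text{a child of}\ X}N_{X'}(t)\prod_{l\in X\setminus X'}(t-\lambda_l),
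\]
which gives $N$ at the root. Since $\deg N_X<|X|$, we may evaluate the $N_{X'}$ at $|X|$ rational points, multiply by constants, add and interpolate.
Only the multiplications, at most $R|X|$ in number, are essential.
So each level is one stage of cost at most $Rm$. The factor $\Delta$ is absorbed in the constants of the first stage.
\end{proof}

\begin{corollary}\label{cor}
1. Let a straight-line program with the operations $+,-,\times,/$ and arbitrary complex constants compute the direct or inverse $F_n$-transform exactly. As $n\to\infty$, uniformly in $K\geq2$, it contains at least
\[
 \Big(\frac12-o(1)\Big)\frac{n(K-1)\ln n}{\ln\ln n}
\]
multiplications and divisions. For $K\leq n^C$ with fixed $C$, this is $\Omega(M\log M/\log\log M)$.
\par 2. As $n,K\to\infty$, we have $\mu_1(Z)=(1+o(1))n^2K$. The inverse $F_n$-transform algorithm of \cite{ZZ16} attains this value.
\end{corollary}
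\begin{proof}
1. Differentiate the program at a point where no divisor vanishes. The differential of a product or a quotient is a combination of two earlier differentials with constant coefficients.
We obtain an algorithm \eqref{eq:alg} for $Z$ with at most two essential multiplications per multiplication or division. Now apply Item 1 of the theorem and $n_*/n\to1$.

2. The asymptotics follows from Item 3 of the theorem.
The algorithm of \cite{ZZ16} multiplies each of the $M$ input coefficients by a fixed vector of length $n-1$, denoted there by $p_k^{(l)}$ or $e^{(l)}$. All its other constants lie in $\F$.
So it has one stage of $(n-1)M$ essential multiplications.
\end{proof}

We add three comments.

(1) A diagonal scaling, or a cyclic convolution with a fixed kernel, of length $O(M)$ costs $O(M)$ essential multiplications.
So an exact implementation built from FFTs, sums and such operations needs $\Omega(\log n/\log\log n)$ of the latter.

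(2) Another normalization of the eigenvectors changes $\mu(Z)$ by at most $M$. A change of the FEM basis over $\F$, for example to integrated Legendre polynomials, changes no $\mu_d(Z)$.
The lower bounds hold for the Gauss--Lobatto nodal basis too.
Indeed, $L_n'$ is even or odd, so its zeros generate a Galois extension of $\F$ whose degree has no prime factor above $n/2$.
Every nontrivial quotient of the group in Theorem \ref{th:gal} has order divisible by $n_*$. Hence the group, and with it our proofs, are unchanged when these zeros are adjoined to $\F$.

(3) A gap of order $\log\log n$ remains in Item 1 of Theorem \ref{th:main}. We also leave open the cost of transforming many vectors jointly, as happens in the multidimensional solvers of \cite{ZZ16}.

\end{document}
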